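\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\bz}{\bar{z}}

\begin{document}

\title{Infinite order adjusted $t$-tests with exponentially small coverage error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurate a $t$-test can be made when any number of Edgeworth corrections may be used but all moments have to be estimated. The series for the critical value, regrouped by degree in the observations, is shown to have a positive radius of convergence that does not depend on the sample size. Truncating it at an order read from the residuals gives a nonrandomized, equivariant confidence bound for the mean that agrees with Student's to first order. If the distribution has a density bounded below on some interval and $E\exp(a|X|^\gamma)<\infty$, $0<\gamma\le 2$, the coverage error is $\mathcal{O}(\exp(-cn^{\gamma/2}))$. In particular, it is $\mathcal{O}(e^{-cn})$ for sub-Gaussian data. No first order efficient procedure improves on this rate uniformly, apart from the value of $c$. The bound uses no information about the tails, and it also attains the optimal rate when only finitely many moments exist.
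\end{abstract}

\maketitle

\section{Introduction}

Edgeworth expansions (EE) are the standard route from a normal approximation to more accurate inference. For the studentized mean they go back to Chung \cite{chung}. Their validity to every fixed order follows from the work of Bhattacharya and Ghosh \cite{bg}, and Hall \cite{hall87} established it under minimal moment conditions. Gerlovina and Hubbard \cite{gh} showed how to generate expansions of arbitrary order for a wide class of $t$-statistics, aiming at reliable inference at the small levels required by multiple testing. They point to two issues that remain before such expansions can be applied: an order has to be chosen, and the moments have to be replaced by estimates. Once every order is available, these issues become one question. How accurate can a $t$-test be, if we may use as many terms as we like and know none of the moments?

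Correcting a critical value successively for the error in its own estimated coefficients is an idea of Welch \cite{welch} and Aspin \cite{aspin}, who applied it to two normal samples. Linnik \cite{linnik} proved that their problem has no exact solution of a regular form. Nonparametric corrections of any fixed order were obtained by Hall \cite{hall83}, Withers \cite{withers}, and Abramovitch and Singh \cite{as}; bootstrap iteration has the same effect \cite{hall86,hm}. Hall and Jing \cite{hj} bounded the coverage error uniformly over classes with three or four moments and indicated the extension to higher orders. Recent resampling proposals include \cite{owen,hly}. In all of these results the order is fixed and the error is a power of $n$.

A second line of work starts from the theorem of Bahadur and Savage \cite{bs}, which rules out useful exact inference about a completely unrestricted mean. Given a known bound on the support or on a moment, there are first order efficient procedures whose coverage is \emph{at least} nominal \cite{rw,ming,zd,rm}. Our concern is the distance between actual and nominal coverage, in either direction, when no such bound is supplied.

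We show that the corrections can be carried to an order proportional to $n$, and that the resulting error is as small as the problem allows. It is $e^{-cn}$ for sub-Gaussian data and $e^{-c\sqrt n}$ for data with exponential tails, such as the gamma example of \cite{gh}. A single procedure attains these rates without being told which one applies. We are not aware of an earlier $t$-type procedure for a nonparametric mean with exponentially small error. The result rests on a convergence theorem: when the terms are collected by their degree in the observations, and not by powers of $n^{-1/2}$, the series converges on a Euclidean ball whose radius is the same in every dimension.

Section \ref{sec:series} describes the procedure, and section \ref{sec:coef} gives a recursion for its coefficients. The convergence theorem and the general bound on coverage error are in section \ref{sec:valid}. Section \ref{sec:results} contains explicit rates, matching lower bounds, and the first coefficients, which are illustrated in section \ref{sec:illustr}. The last section discusses limitations. All proofs are in the appendices.

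\section{Welch Series for a Mean}\label{sec:series}

Let $\bX=(X_1,\dots,X_n)$ be an i.i.d. sample with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Let $\phi$ be the standard normal density and $\bPhi$ its upper tail function. For a level $\alpha\in(0,1)$, define $z$ by $\bPhi(z)=\alpha$ and put $\bz=1+|z|$. For a finite real or complex vector $x$, write $\|x\|$ for its Euclidean norm and
\[
 p_k(x)=\sum_j x_j^k,\qquad \omega_K(x)=\text{the sum of the $K$ largest values of }|x_j|^2 .
\]

To test $\mu=\mu_0$ against $\mu>\mu_0$, let $y=(\bX-\mu_0\one)/\|\bX-\mu_0\one\|$ and $T=p_1(y)$. Student's statistic is the increasing function $T\sqrt{(n-1)/(n-T^2)}$ of $T$. We reject when
\begin{equation}\label{eq:test}
 T>z+\sum_{k=3}^{\hat K}a_k(y).
\end{equation}
Here $a_k$ is a polynomial in $p_3,p_4,\dots$, homogeneous of degree $k$ in the coordinates, whose coefficients depend only on $z$. It is defined in section \ref{sec:coef}. We set $a_0=z$, $a_1=a_2=0$, and call $\sum_k a_k$ the \emph{Welch series}. The order is
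\begin{equation}\label{eq:order}
 \hat K=\max\big\{K\ge0:\ \omega_K(\bX-\bar X\one)\le\eta\,\|\bX-\bar X\one\|^2\big\},\qquad \eta=\eta_0\,\bz^{-6},
\end{equation}
with $\hat K=0$ for a constant sample. The number $\eta_0$ is a sufficiently small absolute constant, fixed throughout. Thus we keep as many terms as there are observations that can be deleted, in the worst case, at the cost of a fraction $\eta$ of the residual sum of squares.

For the corresponding lower confidence bound $\hat\mu$, let
\begin{gather*}
 \Gamma_K(x)=\sum_{k=0}^K a_k(x)\,p_2(x)^{(1-k)/2},\qquad \Gamma_K(0)=0,\\
 W(\mu_0)=p_1(\bX-\mu_0\one)-\Gamma_{\hat K}(\bX-\mu_0\one),\qquad \hat\mu=\inf\{\mu_0:W(\mu_0)\le0\}.
\end{gather*}
Inequality \eqref{eq:test} is the same as $W(\mu_0)>0$. The coverage error is $|P(\hat\mu>\mu)-\alpha|$.

Our route to a bound on this error has three steps. We first solve an auxiliary problem exactly, in which a standard normal variable is added to a sum of small, observed, centered variables with unknown distributions. Next we show that a polynomial of degree at most $\hat K$ cannot distinguish the actual sample from a complex configuration of that kind. Fourier analysis then transfers the exact solution to the actual sample.

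\section{Coefficients of the Series}\label{sec:coef}

Let $\Lambda_k$ be the linear span of the products $p_{k_1}\dotsm p_{k_l}$ with all $k_i\ge2$ and $\sum k_i=k$. The space $\Lambda_0$ consists of constants, and $\Lambda_1=\{0\}$. We regard $f\in\Lambda_k$ both as a polynomial $f(p_2,p_3,\dots)$ and as a function $f(u)$ of a complex vector of arbitrary finite length. The two views are equivalent because power sums are algebraically independent. The norm
\[
 N(f)=\sup\{|f(u)|:\|u\|\le1\}
\]
is finite and satisfies $N(fg)\le N(f)N(g)$.

A \emph{series} is a formal sum $g=\sum_{k,i}g_{k,i}\lambda^i$ with $g_{k,i}\in\Lambda_k$ and finitely many terms for each $k$. ``Degree'' refers to $k$ unless stated otherwise. A series is \emph{scalar} if it does not involve $\lambda$. Let $R_j$ be the operation that sets $u_j=0$, and define
\begin{equation}\label{eq:L}
 \cL g=(\lambda+\partial_\lambda+z)g+\sum_j u_j\big(e^{\lambda u_j}R_jg-g\big).
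\end{equation}
Since $R_jp_k=p_k-u_j^k$, the $j$-th summand is a combination of the powers $u_j^a$, $a\ge2$, with coefficients in the spaces $\Lambda_k$. The sum is therefore again a series, and it raises the degree. The operator $\lambda+\partial_\lambda+z$ maps $\lambda^i$ to a monic polynomial of degree $i+1$ in $\lambda$. By induction on $k$, every series has a unique decomposition
\begin{equation}\label{eq:div}
 g=\pi g+\cL h,\qquad \pi g\text{ scalar}.
\end{equation}
Finally, let
\[
 B=\prod_j(1-\lambda u_j)e^{\lambda u_j}=\exp\Big(-\sum_{k\ge2}\frac{\lambda^kp_k}{k}\Big).
\]

\begin{prop}\label{prop:formal}
The equation
\begin{equation}\label{eq:rec}
 \pi\left(\frac{e^{\lambda d}-B}{\lambda}\right)=0
\end{equation}
has a unique scalar solution $d=\sum_{k\ge2}d_k$, $d_k\in\Lambda_k$, and its coefficients are real. Moreover, $f=z+d$ is the only real scalar series for which
\[
 E\,\bPhi\big(f(su)-s\,p_1(u)\big)=\alpha
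\]
holds as a formal power series in $s$ whenever the coordinates of $u$ are independent, bounded, and centered.
\end{prop}

We define $a_k=d_k(0,p_3,p_4,\dots)$ for $k\ge3$. Equation \eqref{eq:rec} produces $d_k$ from its predecessors by polynomial division, so it is suited to computer algebra.

The operator $\cL$ encodes the fact that $\sum_ju_jh(u_{-j})$ has mean zero for any bounded $h$. This device is familiar from Stein's method \cite{stein} and from Hoeffding's description of unbiased estimators of zero \cite{hoeffding}; Zhu and Duchi \cite{zd} use it in the form of an inequality. Products like $B$ appear in McLeish \cite{mcleish}.

The next inequality provides the second step of the route above.

\begin{prop}\label{prop:compress}
There is an absolute constant $C_1\ge1$ such that for $2\le k\le K$, $f\in\Lambda_k$, $w\in\mathbb C$, and every complex vector $x$,
\[
 \big|f\big(w,p_3(x),p_4(x),\dots\big)\big|\le N(f)\Big(|w|+C_1\,\omega_K(x)^{1/3}\|x\|^{4/3}\Big)^{k/2}.
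\]
\end{prop}

Both propositions are proved in Appendix \ref{app:props}.

\section{Validity of the Series}\label{sec:valid}

\begin{theorem}\label{thm:conv}
There is an absolute constant $r_0\in(0,1)$ such that, with $r=r_0/\bz$,
\begin{equation}\label{eq:conv}
 \sum_{k\ge2}r^kN(d_k)\le1 .
\end{equation}
If $u_1,\dots,u_m$ are independent and centered with $\|u\|\le r$ almost surely, and $Z$ is an independent standard normal variable, then
\begin{equation}\label{eq:exact}
 P\big(Z+p_1(u)>z+d(u)\big)=\alpha .
\end{equation}
As formal series,
\begin{equation}\label{eq:scale}
 z+d=\sum_{k\ge0}a_k\,(1+p_2)^{(1-k)/2}.
\end{equation}
\end{theorem}

Identity \eqref{eq:exact} has no error term, whatever $m$ and the distributions of the $u_j$ may be. By \eqref{eq:scale}, it describes the test \eqref{eq:test} with infinitely many terms, applied to a sample in which a mass of infinitesimal observations contributes $Z$ to the sum and $1$ to the sum of squares.

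The vector $y$ in \eqref{eq:test} has norm one, so it lies outside the ball of Theorem \ref{thm:conv}. Nevertheless, Proposition \ref{prop:compress} makes the terms $a_k(y)$ geometrically small for all $k\le\hat K$. As a consequence, the procedure keeps the familiar properties of a $t$-interval.

\begin{prop}\label{prop:regular}
There is an absolute constant $C$ such that for $n\ge C\bz^8$ and every sample, all difference quotients of $W$ lie in $[-3n/2,-n/2]$. Hence $W(\mu_0)>0$ exactly when $\mu_0<\hat\mu$. The bound $\hat\mu$ is symmetric in the observations and equivariant under shifts and positive changes of scale. For fixed $\alpha$ and any fixed distribution with $0<\sigma<\infty$, $\sqrt n(\bar X-\hat\mu)/\sigma\to z$ in probability.
\end{prop}

Write $X=(X_1-\mu)/\sigma$. Our smoothness condition, for a constant $\kappa\in(0,1]$, is
\begin{equation}\label{eq:D}
 P(X\in A)\ge\kappa\,\mathrm{Leb}(A)\quad\text{for all Borel subsets $A$ of some interval of length $\kappa$.}
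\end{equation}
It holds for some $\kappa$ whenever the distribution has a nonzero component with a continuous density.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:D}. Let $0<b\le1$ and $L>0$ be any numbers such that
\begin{equation}\label{eq:H}
 E\big[X^2e^{LX^2/n};\ |X|\le b\sqrt n\,\big]\le2 .
\end{equation}
Then, for every $\alpha\in(0,1)$,
\[
 \big|P(\hat\mu>\mu)-\alpha\big|\le C\exp\big(-cL/\bz^{14}\big)+\frac{C\sqrt n}{b}\,E\big[|X|;\ |X|>b\sqrt n\,\big],
\]
where $c,C>0$ depend only on $\kappa$.
\end{theorem}

The numbers $b$, $L$, and $\kappa$ enter the bound but not the procedure. The bound contains no term of Berry--Esseen or Edgeworth type: the effects of skewness, kurtosis, and all higher cumulants, including the effects of estimating them, have been removed.

The theorems are proved in Appendix \ref{app:thms}. For Theorem \ref{thm:conv} we double the degree at each step, as in rapidly convergent iteration methods \cite{moser}. The point is that the step from degree $m$ to degree $2m$ costs only a factor $e^{2\sqrt m}$.

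\section{Results}\label{sec:results}

\subsection{General case}

For an increasing function $\Psi$ and a constant $A$, let $\mathcal P_\Psi$ be the class of distributions whose standardized version satisfies \eqref{eq:D} and $E\Psi(|X|)\le A$.

\begin{theorem}\label{thm:rates}
\textup{(a)} Let $\Psi(x)=\exp(ax^\gamma)$ with $a>0$ and $0<\gamma\le2$. There are $c,C>0$, depending only on the class, such that for all $n$ and $\alpha$,
\[
 \sup_{\mathcal P_\Psi}\big|P(\hat\mu>\mu)-\alpha\big|\le C\exp\big(-c\,n^{\gamma/2}/\bz^{14}\big).
\]

\textup{(b)} Let $\Psi(x)=x^p$ with real $p>2$. For fixed $\alpha$, the same supremum is $\mathcal O(n^{1-p/2})$.

\textup{(c)} Let $\Psi$ be of either kind, with $A>E\Psi(|Z|)$ and $\kappa\le1/4$, and fix $\alpha$. Let $\tilde\mu_n$ be any confidence bounds, possibly randomized, such that $\sqrt n(\bar X-\tilde\mu_n)\to z$ in probability for standard normal data. Then, for some $c,C>0$ and all large $n$,
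\[
 \sup_{\mathcal P_\Psi}\big|P(\tilde\mu_n>\mu)-\alpha\big|\ge\frac{c\,n}{\Psi(C\sqrt n)} .
\]
\end{theorem}

The best possible error is therefore $\exp(-\Theta(n^{\gamma/2}))$ in case (a) and $\Theta(n^{1-p/2})$ in case (b), and $\hat\mu$ attains all these rates at once. Part (a) is the main new conclusion. Part (b) shows that the growing order costs nothing under heavy tails in comparison with fixed order corrections such as those of \cite{hj}. Part (c) is a quantitative form of the contamination argument of \cite{bs}.

\subsection{Examples of specific tests}

Because part (a) is uniform in $\alpha$, it applies at multiple testing levels. For $\alpha\le1/2$ we have $\bz^2\le C\log(1/\alpha)$. It follows that, for a small $c>0$,
\[
 P(\hat\mu>\mu)=\alpha\Big\{1+\mathcal O\big(\exp(-cn^{\gamma/16})\big)\Big\}
 \quad\text{uniformly in }\exp(-cn^{\gamma/16})\le\alpha\le\tfrac12 .
\]

Upper bounds are obtained by changing the sign of the data, and an equal-tailed interval has the stated accuracy in each tail. For two independent samples of equal size, the procedure can be applied to the differences $X_i-Y_i$. This gives a test that is first order equivalent to Welch's, with no assumption of normality, equal variances, or equal shapes. Likewise, a hypothesis $Eg(X_1,\theta_0)=0$ with scalar $g$ is tested by applying \eqref{eq:test} to the values $g(X_i,\theta_0)$. In both cases the conditions refer to the transformed observations.

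\subsection{Special case: the first terms}

Up to degree six, the coefficients are
\begin{align*}
 a_3&=-\frac16(2z^2+1)\,p_3,\qquad a_4=\frac1{12}(3z^3+5z)\,p_4,\qquad
 a_5=-\frac1{120}(24z^4+86z^2+27)\,p_5,\\
 a_6&=\frac1{120}(20z^5+126z^3+127z)\,p_6-\frac1{72}(16z^3+23z)\,p_3^2 .
\end{align*}
The term $a_3$ is the usual skewness correction. The term $a_6$ shows how the grouping differs from the classical one: for light-tailed data $p_3(y)^2$ is of order $n^{-1}$, whereas $p_6(y)$ is of order $n^{-2}$.

\section{Illustration of the Series}\label{sec:illustr}

When $u$ has one coordinate, the series can be summed. Identity \eqref{eq:key} below gives
\[
 z+d(u)=u+\bPhi^{-1}\big(\alpha+u\,\phi(z)\big).
\]
The radius of convergence is thus at most $\min(\alpha,1-\alpha)/\phi(z)$, so the order $1/\bz$ in Theorem \ref{thm:conv} is the correct one. The formula also explains the lower bound. Exactness requires the conditional probability of rejection to be an affine function of the observation, and a nonconstant affine function eventually leaves $[0,1]$. On the scale of the data, this happens at a distance of order $\sigma\sqrt n$ from the mean.

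As an algebraic check, take $X_i=\pm1$ and $\mu_0=0$. Then $p_3(y)=T/n$ and $p_4(y)=1/n$, and the boundary of \eqref{eq:test} is $T=z-(z^3-3z)/(12n)$ to order $n^{-1}$. This is the formal Cornish--Fisher quantile of a sum of random signs. Note that $a_3$ contributes to it although the population has no skewness. The coefficient $a_4$ compensates for this contribution, which substitution of sample cumulants into a classical expansion would not do.

\section{Discussion}\label{sec:discussion}

For smooth distributions, neither the choice of order nor the estimation of moments limits the rate at which higher-order inference about a mean becomes accurate. The limit is set by the chance of an observation of size $\sigma\sqrt n$, and it applies to every efficient method.

These are results about rates. The value of $\eta_0$ delivered by the proof is very small, the powers of $\bz$ have not been optimized, and we make no claim about performance at the sample sizes illustrated in \cite{gh}. A numerical study of $N(d_k)$ would be the natural way to find a practical $\eta$.

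Several cases remain outside the theorems. Condition \eqref{eq:D} excludes lattice data. For tails lighter than Gaussian we have the upper bound $e^{-cn}$ but no matching lower bound. Finally, a two-sample procedure that does not pair the observations would have to eliminate the unknown common mean, which calls for a second operator of the form \eqref{eq:L}.

\appendix

\section{Proofs of Propositions}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:formal}]
The map $\pi$ fixes scalar series and does not lower the degree. The part of \eqref{eq:rec} of degree $k$ therefore expresses $d_k$ through $d_2,\dots,d_{k-1}$, with real coefficients.

To a series $g$ attach the formal power series in $u$
\[
 \langle g\rangle=\sum_{k,i}g_{k,i}(u)\,\phi^{(i)}\big(z-p_1(u)\big).
\]
Taylor's formula gives $R_j\langle g\rangle=\langle e^{\lambda u_j}R_jg\rangle$. The relation $x\phi^{(i)}(x)=-\phi^{(i+1)}(x)-i\phi^{(i-1)}(x)$ gives $p_1\langle g\rangle=\langle(\lambda+\partial_\lambda+z)g\rangle$. Together they show that
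\[
 \langle\cL g\rangle=\sum_ju_jR_j\langle g\rangle .
\]
Let $e_k$ be the elementary symmetric polynomials. By Taylor's formula and the identity $Be^{-\lambda p_1}=\prod_j(1-\lambda u_j)$,
\begin{align*}
 \bPhi(z-p_1)-\big\langle(e^{\lambda d}-1)/\lambda\big\rangle&=\bPhi(z+d-p_1),\\
 \bPhi(z-p_1)-\big\langle(B-1)/\lambda\big\rangle&=\alpha+\sum_{k\ge1}(-1)^ke_k(u)\,\bPhi^{(k)}(z).
\end{align*}
By \eqref{eq:rec}, $(e^{\lambda d}-B)/\lambda=\cL h$ for some $h$. Subtracting the two lines, we get
\begin{equation}\label{eq:key}
 \bPhi(z+d-p_1)=\alpha+\sum_{k\ge1}(-1)^ke_k(u)\,\bPhi^{(k)}(z)-\sum_ju_jR_j\langle h\rangle .
\end{equation}
Every nonconstant monomial on the right is linear in some coordinate, so it has mean zero.

Any other real scalar series with the stated property has constant term $z$. If it first differs from $z+d$ by $g\in\Lambda_k$, then $Eg(u)=0$ for all admissible $u$. No monomial of $g$ is linear in any coordinate. Hence $Eg(u)$ is a polynomial in the moments $Eu_j^a$, $2\le a\le k$, in which distinct monomials of $g$ remain distinct. These moments range over a set with nonempty interior, so $g=0$.
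\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compress}]
Split $x$ into the vector $x'$ of its $K$ largest coordinates in modulus and the rest $x''$. Then
\[
 \tau:=\sum_j|x_j''|^3\le\big(\omega_K(x)/K\big)^{1/2}\|x\|^2 .
\]
For all complex $v$,
\begin{equation}\label{eq:weier}
 |(1-v)e^v|\le e^{|v|^2/2},\qquad |(1-v)e^{v+v^2/2}|\le e^{2|v|^3}.
\end{equation}
The first bound follows from $|1-v|^2\le e^{-2\operatorname{Re}v+|v|^2}$. The second follows from the first if $|v|\ge1/2$, and from the logarithmic series otherwise. Hence
\[
 F(\lambda)=\prod_j(1-\lambda x_j'')\,e^{\lambda x_j''+(\lambda x_j'')^2/2}
\]
satisfies $|F(\lambda)|\le e^{2\tau|\lambda|^3}$. Factor its Taylor polynomial of order $K$ as $\prod_{j\le K}(1-\lambda u_j)$, with $|u_1|\ge|u_2|\ge\dotsb$. Comparing logarithms shows that $p_2(u)=0$ and $p_l(u)=p_l(x'')$ for $3\le l\le K$.

By Cauchy's estimate on the circle of radius $2R$, this polynomial is at most $2e^{16\tau R^3}$ in modulus on $|\lambda|=R$. If $u_j\ne0$, Jensen's formula with $R=4/|u_j|$ gives $4^j\le2e^{16\tau R^3}$, so that $|u_j|^3\le C\tau/j$. Therefore
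\[
 \|u\|^2\le CK^{1/3}\tau^{2/3}\le C\,\omega_K(x)^{1/3}\|x\|^{4/3}.
\]
Now concatenate $x'$, $u$, and $J$ copies of a square root of $(w-p_2(x'))/J$. The resulting vector has squared norm at most $|w|+2\omega_K(x)+\|u\|^2$. Its second power sum is $w$, and its power sums of orders $3,\dots,K$ tend to those of $x$ as $J\to\infty$. The claim follows from the homogeneity of $f$ and from $\omega_K(x)\le\|x\|^2$.
\end{proof}

The remaining proposition needs a lemma that will be used again later. It relies on \eqref{eq:conv}, which is proved independently in Appendix \ref{app:thms}.

\begin{lemma}\label{lem:smooth}
If $\eta_0$ is small enough, then for every $K$ the function $\Gamma_K$ is holomorphic near
\[
 \Omega_K=\big\{y\in\mathbb C^n:\ \|y\|\le\tfrac32,\ |p_2(y)-1|\le\tfrac12,\ \omega_K(y)\le2\eta\big\}.
\]
On this set $|a_k|\le2^{-k}$ for $3\le k\le K$, $\|\nabla\Gamma_K\|\le C\bz^4$, and $|\partial_j^2\Gamma_K|\le C\bz^7$, with $C$ absolute.
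\end{lemma}

\begin{proof}
The function $\omega_K^{1/2}$ is a seminorm bounded by $\|\cdot\|$. Within distance $\sqrt\eta$ of $\Omega_K$ we thus have $\|y\|\le2$, $|p_2(y)-1|\le3/4$, and $\omega_K(y)\le6\eta$. There, Proposition \ref{prop:compress} and \eqref{eq:conv} give
\[
 |a_k(y)|\le(C\eta^{1/6}/r)^k=(C\eta_0^{1/6}/r_0)^k\le4^{-k},\qquad 3\le k\le K,
\]
and so $|\Gamma_K|\le2\bz$. Cauchy's estimates bound the first and second derivatives on $\Omega_K$ by $2\bz/\sqrt\eta$ and $4\bz/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Symmetry and equivariance are clear from the definitions, and the first claim is immediate for a constant sample. Otherwise let $\hat x=\bX-\bar X\one$ and $x=\bX-\mu_0\one$. Since $\omega_K(\hat x)\ge(K/n)\|\hat x\|^2$ for $K\le n$, we have $\hat K\le\eta n$. Therefore
\begin{equation}\label{eq:admissible}
 \omega_{\hat K}(x)\le2\omega_{\hat K}(\hat x)+2\hat K(\bar X-\mu_0)^2\le2\eta\|x\|^2 ,
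\end{equation}
so $y=x/\|x\|$ belongs to $\Omega_{\hat K}$ for every $\mu_0$. The gradient of $\Gamma_{\hat K}$ is homogeneous of degree zero. Lemma \ref{lem:smooth} then gives $|W'(\mu_0)+n|\le C\bz^4\sqrt n\le n/2$.

For the last claim, $\max_j|y_j|\le\max_j|\hat x_j|/\|\hat x\|+n^{-1/2}$, which tends to zero in probability. Hence $a_k(y)\to0$ for each $k\ge3$, uniformly in $\mu_0$. As $|a_k(y)|\le2^{-k}$ for $3\le k\le\hat K$, the right side of \eqref{eq:test} tends to $z$ uniformly in $\mu_0$. It equals $T$ at $\mu_0=\hat\mu$, so Student's statistic at $\hat\mu$ tends to $z$.
\end{proof}

\section{Proofs of Theorems}\label{app:thms}

\subsection{Convergence}

Let $\Delta_j=1-R_j$. For $f\in\Lambda_k$, $k\ge2$, and $\|u\|\le1$,
\begin{equation}\label{eq:diff}
 |R_jf(u)|\le N(f)\,e^{-k|u_j|^2/2},\qquad |\Delta_jf(u)|\le3\sqrt k\,|u_j|\,N(f).
\end{equation}
The first inequality follows from homogeneity. The second is trivial if $k|u_j|^2>1$. Otherwise, let $u_j$ alone vary over the disc of radius $k^{-1/2}$. On this disc $|\Delta_jf|\le(\sqrt e+1)N(f)$, and $\Delta_jf$ vanishes at the center, so Schwarz's lemma applies.

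For a scalar series $D=\sum_{k\ge2}D_k$, let $\cL_D=e^{-\lambda D}\cL e^{\lambda D}$. Explicitly,
\begin{equation}\label{eq:LD}
 \cL_Dh=\lambda h+(\partial_\lambda+z)h+Dh-\sum_ju_j\Delta_jh
 +\sum_{l\ge1}\frac{\lambda^l}{l!}\sum_ju_j(u_j-\Delta_jD)^lR_jh .
\end{equation}
As in \eqref{eq:div}, every series is uniquely of the form $g=\pi_Dg+\cL_Dh$ with $\pi_Dg$ scalar.

Fix $m\ge1$ and discard all terms of degree greater than $2m$. For $r>0$ and weights $\rho=(\rho_k)$, put
\[
 \|g\|_{r,\rho}=\sum_{k,i}r^k\rho_k^{\,i}N(g_{k,i}),\qquad
 \nu(D,r)=r+\sum_k3\sqrt k\,N(D_k)\,r^k,\qquad M=16\bz .
\]
For scalar series the weights play no role and we write $\|g\|_r$.

\begin{lemma}\label{lem:div}
Suppose that $\nu=\nu(D,r)\le1/(40M)$ and that $g_{k,i}=0$ for $i>k$. Then $\|\pi_Dg\|_r\le\|g\|_{r,\rho}$ in each of the following cases:

\textup{(a)} $D=0$, $\rho_k=M\sqrt k$, and $g$ has no terms of degree less than $2$;

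\textup{(b)} $\rho_k=M\sqrt m$ for all $k$, and $g$ has no terms of degree at most $m$.
\end{lemma}

\begin{proof}
Write $g=\pi_Dg+\cL_Dh$. By induction on $k$, the series $h$ has no terms below the lowest degree of $g$, and $h_{k,i}=0$ for $i\ge k$. We claim that
\begin{equation}\label{eq:contract}
 \|(\cL_D-\lambda)h\|_{r,\rho}\le\|\lambda h\|_{r,\rho}.
\end{equation}
This suffices, since all norms are finite and
\[
 \|\pi_Dg\|_r+\|\lambda h\|_{r,\rho}=\|\pi_Dg+\lambda h\|_{r,\rho}\le\|g\|_{r,\rho}+\|(\cL_D-\lambda)h\|_{r,\rho}.
\]

It is enough to check \eqref{eq:contract} for a single term $h=\lambda^if$ with $f\in\Lambda_k$ and $i<k$. In both cases $k\ge2$ and $M\sqrt{k/2}\le\rho_k\le M\sqrt k$. We bound the norm of each term in \eqref{eq:LD} after division by $\|\lambda h\|_{r,\rho}=r^k\rho_k^{i+1}N(f)$.

The term $(\partial_\lambda+z)h$ contributes at most $2/M^2+|z|/M\le1/8$. The term $Dh$ occurs only in case (b), where it contributes at most $\nu$. By \eqref{eq:diff}, $N(\sum_ju_j\Delta_jf)\le3\sqrt kN(f)$, so the next term contributes at most
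\[
 3\sqrt k\,r\,\rho_k^{-1}(\rho_{k+1}/\rho_k)^i\le5r/M\le\nu .
\]

For the last term, expand $(u_j-\Delta_jD)^l$ into homogeneous parts. By \eqref{eq:diff}, on the unit ball each homogeneous part of $u_j-\Delta_jD$ is bounded by $|u_j|$ times the coefficient of the same degree in $\nu(D,\cdot)$. Also,
\[
 \sum_j|u_j|^{l+1}|R_jf(u)|\le N(f)\sup_{x\ge0}x^{l-1}e^{-kx^2/2}\le N(f)\,(l/k)^{(l-1)/2}.
\]
The summand with index $l$ therefore contributes at most
\[
 \frac{r\nu^l}{l!}\,(l/k)^{(l-1)/2}\rho_k^{\,l-1}\,w_l ,
\]
where $w_l$ accounts for the change of weight. In case (b), $w_l=1$. In case (a) the degree rises by exactly $l+1$, so
\[
 w_l=\big(1+(l+1)/k\big)^{(i+l)/2}\le e^l(2l)^{l/2}.
\]
Since $l^l\le e^ll!$, the contribution is at most $(11M\nu)^l$ in either case. The sum over $l$ is less than $1/2$, and \eqref{eq:contract} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
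Let $D=\sum_{k\le m}d_k$ and $d'=\sum_{m<k\le2m}d_k$. We first show that
\begin{equation}\label{eq:newton}
 \nu(D,r)\le\frac1{40M}\quad\text{implies}\quad\|d'\|_r\le\frac{e^{2\sqrt m}}M .
\end{equation}
Up to degree $2m$,
\[
 \frac{e^{\lambda d}-B}\lambda=\frac{e^{\lambda D}-B}\lambda+e^{\lambda D}d'.
\]
Put $f=\pi\big((e^{\lambda D}-B)/\lambda\big)$. By \eqref{eq:rec}, $f+e^{\lambda D}d'=\cL h$ for some $h$. In particular, $f=-\pi(e^{\lambda D}d')$ has no terms of degree at most $m$. Multiplying by $e^{-\lambda D}$, we find
\[
 d'=-\pi_D\big(e^{-\lambda D}f\big).
\]
Write $B=\sum_kB_k\lambda^k$ with $B_k\in\Lambda_k$. By \eqref{eq:weier} and Cauchy's estimate on $|\lambda|=\sqrt k$, we have $N(B_k)\le(e/k)^{k/2}$. Lemma \ref{lem:div}(a), together with $\rho_k\le M\sqrt{2m}$, now gives
\[
 \|f\|_r\le\frac{e^{M\sqrt{2m}\,\|D\|_r}-1}{M\sqrt{2m}}+\frac1M\sum_{k\ge2}(\sqrt e\,Mr)^k\le\frac{e^{\sqrt m}}M .
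\]
Lemma \ref{lem:div}(b) gives $\|d'\|_r\le e^{M\sqrt m\,\|D\|_r}\|f\|_r$, which proves \eqref{eq:newton}.

For $s\ge0$ and $m=2^s$, let $D^{(s)}=\sum_{k\le m}d_k$, and define $\vartheta_s\in(0,1)$ by
\[
 120\sqrt{2m}\,e^{2\sqrt m}\,\vartheta_s^{\,m}=2^{-s-2}.
\]
Set $r^{(0)}=1/(80M)$ and $r^{(s+1)}=\vartheta_sr^{(s)}$. We claim that
\[
 40M\,\nu\big(D^{(s)},r^{(s)}\big)\le1-2^{-s-1}.
\]
This is true for $s=0$ because $D^{(0)}=0$. In passing from $s$ to $s+1$, the old terms decrease, and by \eqref{eq:newton} the new ones add at most $2^{-s-2}$. Since $\log(1/\vartheta_s)=\mathcal O(2^{-s/2})$, the product $\prod_s\vartheta_s$ is a positive absolute constant. This proves \eqref{eq:conv} with $r_0=\prod_s\vartheta_s/1280$.

For $u$ as in the theorem, $s\mapsto E\bPhi(z+d(su)-sp_1(u))$ is holomorphic in the unit disc and continuous on its closure. By Proposition \ref{prop:formal} it is constant, which gives \eqref{eq:exact}.

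For \eqref{eq:scale}, fix $0<v<r^2/2$ and let $\|u\|^2\le r^2/2$. Append to $u$ a further $J$ independent symmetric variables $\pm\sqrt{v/J}$, and let $J\to\infty$. By \eqref{eq:conv}, the value of $d$ converges uniformly to
\[
 d^v(u)=\sum_kd_k\big(v+p_2(u),p_3(u),\dots\big).
\]
This sum also converges uniformly for complex $u$ in the same ball. Its homogeneous Taylor terms therefore lie in the finite-dimensional spaces $\Lambda_k$ and can be computed termwise. The central limit theorem and \eqref{eq:exact} give
\[
 E\,\bPhi\left(\frac{z+d^v(u)-p_1(u)}{\sqrt{1+v}}\right)=\alpha .
\]
By the uniqueness in Proposition \ref{prop:formal},
\[
 z+d^v(u)=\sqrt{1+v}\,\Big\{z+d\big(u/\sqrt{1+v}\big)\Big\}.
\]
Take any monomial of degree $k$ in $p_3,p_4,\dots$. Its coefficient in $z+d$ is a power series in $p_2$. The last identity says that the value of this series at $v$ is $(1+v)^{(1-k)/2}$ times its value at $0$. As this holds for all small $v>0$, we obtain \eqref{eq:scale}.
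\end{proof}

\subsection{Coverage error}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By equivariance we take $\mu=0$ and $\sigma=1$. The constants $c,C>0$ depend only on $\kappa$ and may change from line to line. We write $\|\cdot\|_{L^p}$ for moment norms.

\emph{Step 1: truncation.} Let $\delta=b^{-1}\sqrt n\,E[|X|;|X|>b\sqrt n]$. We may assume $\delta\le\kappa^2/2$. Then $nP(|X|>b\sqrt n)\le\delta$, so at least half of the interval in \eqref{eq:D} lies in $[-b\sqrt n,b\sqrt n]$. By Chebyshev's inequality, that interval is contained in $[-2/\kappa,2/\kappa]$. It follows that $E[X^4;|X|\le b\sqrt n]\ge c$, and \eqref{eq:H} implies $L\le Cn$.

Replace the sample by a sample $X_1',\dots,X_n'$ from the conditional law given $|X|\le b\sqrt n$. This changes probabilities by at most $\delta$. The new mean and variance satisfy $|\mu'|\le2\delta/\sqrt n$ and $c\le\sigma'^2\le2$. Put
\[
 \xi_j=\frac{X_j'-\mu'}{\sigma'\sqrt n},\qquad S=\sum_j\xi_j .
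\]
The $\xi_j$ are bounded and centered, with $nE\xi_1^2=1$. From $n\xi_1^2\le C(X_1'^2+1)$, $L\le Cn$, and \eqref{eq:H}, we get $nE\xi_1^2e^{cL\xi_1^2}\le C$. By convexity of the exponential, after replacing $L$ with a smaller constant multiple of itself,
\begin{equation}\label{eq:H2}
 nE\,\xi_1^2\big(e^{\beta L\xi_1^2}-1\big)\le\beta,\qquad0\le\beta\le1 .
\end{equation}
Since $nE\xi_1^4\ge1/n$, we now have $L\le n$. Define
\[
 K=\lfloor\theta L\bz^{-14}\rfloor,\qquad \beta=\sqrt{K/L}\le\theta^{1/2}\bz^{-7},
\]
where $\theta>0$ is a sufficiently small constant depending on $\kappa$. We may assume $K\ge3$, as otherwise the theorem is trivial. Then $n\ge\bz^{14}/\theta$, and Proposition \ref{prop:regular} applies.

From now on $W$ and $\hat K$ are computed from $\xi$. The event of interest is $W(\mu_0)>0$ with $\mu_0=-\mu'/(\sigma'\sqrt n)$, and $|W(\mu_0)-W(0)|\le2n|\mu_0|\le C\delta$. It remains to prove
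\begin{equation}\label{eq:goal}
 \big|P(W(0)>x)-\alpha\big|\le C\big(|x|+e^{-cK}\big),\qquad x\in\mathbb R .
\end{equation}

\emph{Step 2: complex tilting.} Let $|\zeta|\le4\sqrt K=4\beta\sqrt L$ and $\chi=Ee^{\zeta\xi_1}$. By \eqref{eq:H2} and the inequality $xe^x\le Ce^{x^2}$,
\[
 \Big|\chi-1-\frac{\zeta^2}{2n}\Big|\le E|\zeta\xi_1|^3e^{|\zeta\xi_1|}\le\frac{C\beta|\zeta|^2}n .
\]
As $|\zeta|^2/n\le16\beta^2$, for small $\theta$ we have
\begin{equation}\label{eq:mgf}
 |\chi|\ge\tfrac12,\qquad |n\log\chi-\zeta^2/2|\le|\zeta|^2/32 .
\end{equation}
Write $e^{\zeta S}=\chi^n\prod_j(1+g_j)$, where $g_j=e^{\zeta\xi_j}/\chi-1$. The $g_j$ are independent and centered, and
\[
 nE|g_1|^2\le4|\zeta|^2\,nE\,\xi_1^2e^{2\sqrt L|\xi_1|}\le8e|\zeta|^2 .
\]
Let $f$ be a polynomial of degree at most $k$ in $\xi$. If $|I|>k$, every monomial of $f$ omits a coordinate in $I$, so $E[f\prod_{j\in I}g_j]=0$. The products with $|I|\le k$ are orthogonal, and their sum has squared $L^2$ norm at most
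\[
 \sum_{l\le k}\frac{(8e|\zeta|^2)^l}{l!}\le400^ke^{|\zeta|^2/16}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:mgf},
\begin{equation}\label{eq:tilt}
 \big|e^{-\zeta^2/2}E[e^{\zeta S}f]\big|\le20^ke^{|\zeta|^2/16}\|f\|_{L^2}.
\end{equation}

\emph{Step 3: a good event.} Let $q=(q_2,p_3(\xi),p_4(\xi),\dots)$ with $q_2=\|\xi\|^2-1$, and let
\[
 Q^2=|q_2|+C_1\,\omega_K(\xi)^{1/3}\|\xi\|^{4/3}.
\]
By Proposition \ref{prop:compress}, $|f(q)|\le N(f)Q^k$ for $f\in\Lambda_k$, $k\le K$, and $|a_k(\xi)|\le(Q/r)^k$ for $3\le k\le K$.

Let $Y=\sum_j\xi_j^2\,1\{\beta L\xi_j^2>1\}$, so that $\omega_K(\xi)\le\beta+Y$. Both $\log Ee^{\pm\beta Lq_2}$ and $\log Ee^{\beta LY}$ are at most
\[
 \beta L\cdot nE\,\xi_1^2\big(e^{\beta L\xi_1^2}-1\big)\le\beta^2L=K .
\]
Since $\beta L=K/\beta$ and $x^K\le K!\,e^x$ for $x\ge0$, the $L^K$ norms of $q_2$ and $\omega_K(\xi)$ are at most $C\beta$. H\"older's inequality gives $\|Q^2\|_{L^K}\le C\beta^{1/3}$. Thus, for any absolute constant $\varepsilon\in(0,1/80]$, a small enough $\theta$ ensures
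\begin{equation}\label{eq:Q}
 \|Q\|_{L^{2K}}\le\varepsilon r .
\end{equation}
Let $\cG=\{Q\le2\varepsilon r,\ |S|\le\sqrt K\}$. Markov's inequality, with \eqref{eq:Q} and with \eqref{eq:mgf} at $\zeta=\pm\sqrt K$, shows that $P(\cG^c)\le Ce^{-cK}$. We fix $\varepsilon$ so small that on $\cG$,
\[
 |q_2|\le\tfrac18,\qquad \omega_K(\xi)\le2(2\varepsilon r)^6\le\eta/8 .
\]
On $\cG$ the residual vector $\xi-(S/n)\one$ has squared norm at least $3/4$, and its $\omega_K$ is at most $\eta/4+2K^2/n^2\le\eta/2$. Hence $\hat K\ge K$. Define
\[
 U=S-\Gamma_K(\xi)+z\ \text{ on }\cG,\qquad U=0\ \text{ on }\cG^c .
\]
By \eqref{eq:admissible} and Lemma \ref{lem:smooth}, applied with $\hat K$,
\begin{equation}\label{eq:WU}
 |W(0)-(U-z)|\le2^{1-K}\quad\text{on }\cG .
\end{equation}

\emph{Step 4: an approximating density with exact level.} Write $e^{-\lambda d}=\sum_kF_k(\lambda)$, with $F_k(\lambda)\in\Lambda_k$ for each $\lambda$. By \eqref{eq:conv}, $N(F_k(\lambda))\le r^{-k}e^{|\lambda|}$. By \eqref{eq:Q}, the values at $q$ satisfy
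\begin{equation}\label{eq:F}
 \|F_k(\lambda;q)\|_{L^2}\le\varepsilon^ke^{|\lambda|},\qquad k\le K .
\end{equation}
Consider the entire function
\[
 H(\lambda,s)=e^{-s^2\lambda^2/2}\,E\Big[e^{s\lambda S}\sum_{k\le K}s^kF_k(\lambda;q)\Big]=\sum_{k\ge0}s^kH_k(\lambda).
\]
Each $H_k$ is a real polynomial of degree at most $k$, with $H_0=1$ and $H_k(0)=0$ for $k\ge1$. For $|s|\le2$ and $|\lambda|\le2\sqrt K$, inequalities \eqref{eq:tilt} and \eqref{eq:F} give $|H(\lambda,s)|\le2e^{|\lambda|+|\lambda|^2/4}$. Therefore
\begin{equation}\label{eq:Hk}
 |H_k(\lambda)|\le2^{1-k}e^{|\lambda|+|\lambda|^2/4},\qquad|\lambda|\le2\sqrt K .
\end{equation}
For $k\le K$ this bound extends to all $\lambda$. Indeed, outside the disc of radius $x_0=2\sqrt K$, a polynomial of degree at most $K$ exceeds its maximum on the disc by a factor of at most $(|\lambda|/x_0)^K\le e^{(|\lambda|^2-x_0^2)/4}$.

Let $g=\sum_{k\le K}H_k(-\partial)\phi$. Its integral is one, and its Fourier transform is
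\begin{equation}\label{eq:psi}
 \psi(t)=e^{-t^2/2}\sum_{k\le K}H_k(it),\qquad|\psi(t)|\le4e^{|t|-t^2/4}.
\end{equation}
In particular, $\sup|g|\le C$. We claim that
\begin{equation}\label{eq:level}
 \int_z^\infty g(x)\,dx=\alpha .
\end{equation}
Because $\xi$ is bounded, \eqref{eq:exact} applies to $u=s\xi/\sqrt{1-s^2}$ for all small real $s$. By \eqref{eq:scale},
\begin{equation}\label{eq:homotopy}
 \sqrt{1-s^2}\,\{z+d(u)\}=\sum_ks^ka_k(\xi)(1+s^2q_2)^{(1-k)/2}=z+\sum_ks^kd_k(q).
\end{equation}
All these series converge uniformly for small complex $s$, by Proposition \ref{prop:compress} and \eqref{eq:conv}. So
\[
 U_s=\sqrt{1-s^2}\,Z+sS-\sum_ks^kd_k(q)
\]
satisfies $P(U_s>z)=\alpha$. Its characteristic function $\varphi_s$ therefore obeys
\[
 \int_{-\infty}^\infty e^{-itz}\,\frac{\varphi_s(t)-e^{-t^2/2}}{it}\,dt=0 .
\]
The integrand is holomorphic in small complex $s$ and is dominated by $Ce^{|t|-t^2/4}$. For $k\le K$, the coefficient of $s^k$ in $\varphi_s(t)$ is $e^{-t^2/2}H_k(it)$. Hence $\int_z^\infty H_k(-\partial)\phi=0$ for $1\le k\le K$, which proves \eqref{eq:level}.

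\emph{Step 5: low frequencies.} On $\cG$, the function
\[
 h(s)=\sum_{k\le K}s^ka_k(\xi)(1+s^2q_2)^{(1-k)/2}-z
\]
is holomorphic for $|s|\le2$, where
\[
 |h(s)|\le16\varepsilon^2r^2|z|+\sum_{k\ge3}(4\sqrt2\,\varepsilon)^k\le1 .
\]
Also $U=S-h(1)$. By \eqref{eq:homotopy}, the Taylor coefficients of $e^{-ith(s)}$ up to order $K$ are $F_k(it;q)$. Cauchy's estimate gives, on $\cG$,
\[
 \Big|e^{itU}-e^{itS}\sum_{k\le K}F_k(it;q)\Big|\le2^{-K}e^{|t|}.
\]
By \eqref{eq:F}, the expectation of the left side over $\cG^c$ is at most $3e^{|t|}P(\cG^c)^{1/2}$. Next,
\[
 E\Big[e^{itS}\sum_{k\le K}F_k(it;q)\Big]=e^{-t^2/2}H(it,1),
\]
and by \eqref{eq:Hk} this differs from $\psi(t)$ by at most $2^{1-K}e^{|t|}$ when $|t|\le2\sqrt K$. Thus
\begin{equation}\label{eq:cf}
 |Ee^{itU}-\psi(t)|\le Ce^{-cK}
\end{equation}
for $|t|\le2\sqrt K$.

\emph{Step 6: high frequencies.} We show that \eqref{eq:cf} holds for all real $t$. By \eqref{eq:psi} and conjugation, it suffices to bound $|Ee^{it(S-\Gamma_K(\xi))}|$ by $Ce^{-cK}$ for $t>2\sqrt K$.

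We split off a smooth component, as is done for example in \cite{bc}. The law of $\sqrt n\,\xi_1$ is a mixture that gives weight $w\ge c$ to the uniform law on an interval $[a,a+\ell]$, where $\ell\ge c$ and $A_0=|a|+2\ell\le C$. Decreasing $w$, we may assume $16wA_0^2\le1$. Let $I$ be the set of indices drawn from the uniform component, and let $x$ be $\xi$ with the coordinates in $I$ set to zero. By Step 3 and a binomial tail bound, with probability at least $1-Ce^{-cK}$,
\[
 wn/2\le|I|\le2wn,\qquad\big|\|x\|^2-1\big|\le\tfrac14,\qquad\omega_K(x)\le\eta .
\]
Condition on such $I$ and $x$. The polydisc of vectors $y$ with $y_j=x_j$ for $j\notin I$ and $|y_j|\le A_0/\sqrt n$ for $j\in I$ lies in $\Omega_K$, because $A_0^2K/n\le\eta$. Since $\Gamma_K$ is a function of $p_2,p_3,\dots$, the derivative $\partial_j\Gamma_K$ vanishes when $y_j=0$. Lemma \ref{lem:smooth} then gives, throughout the polydisc,
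\[
 |\partial_j\Gamma_K|\le C\bz^7/\sqrt n\le\tfrac12,\qquad j\in I .
\]
Let $\tau=\min\{1,t\ell/(2\sqrt n)\}$. In the integral for the conditional characteristic function, deform the path of each $y_j$, $j\in I$, to
\[
 y_j=n^{-1/2}\Big\{a+\ell v_j+\frac{i\ell\tau}{12}\,v_j(1-v_j)\Big\},\qquad0\le v_j\le1 .
\]
As $\Gamma_K$ is real at $\operatorname{Re}y$, we have $\operatorname{Im}\{p_1(y)-\Gamma_K(y)\}\ge\frac12\sum_j\operatorname{Im}y_j$. The modulus of the conditional characteristic function is thus at most
\[
 \left\{\Big(1+\frac{\tau^2}{144}\Big)^{1/2}\int_0^1e^{-\tau^2v(1-v)/12}\,dv\right\}^{|I|}
 \le\Big(1-\frac{\tau^2}{288}\Big)^{|I|}\le e^{-c\min(n,t^2)}\le e^{-cK}.
\]

\emph{Step 7: conclusion.} Esseen's smoothing inequality \cite[Ch.~V, \S1]{petrov} states that for a bounded real integrable function $g$ with integral one and Fourier transform $\psi$, and for any $T_0>0$,
\[
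 \sup_x\Big|P(U\le x)-\int_{-\infty}^xg\Big|\le C\int_{-T_0}^{T_0}\frac{|Ee^{itU}-\psi(t)|}{|t|}\,dt+\frac{C\sup|g|}{T_0}.
\]
Take $T_0=e^K$. For $|t|\le e^{-K}$ the integrand is bounded, because $E|U|\le2$ and, by \eqref{eq:Hk} and Schwarz's lemma, $|\psi(t)-1|\le C|t|$. For the other $t$ we use \eqref{eq:cf}. The supremum is then at most $CKe^{-cK}$. Together with \eqref{eq:WU}, \eqref{eq:level}, and $\sup|g|\le C$, this gives \eqref{eq:goal}.
\end{proof}

\subsection{Rates}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
(a) Take $b=1$ and $L=c_1n^{\gamma/2}$. If $|X|\le\sqrt n$, then $LX^2/n\le c_1|X|^\gamma$. The quantity $EX^2e^{a|X|^\gamma/2}$ is bounded over the class, so by convexity \eqref{eq:H} holds for a small $c_1$. The second term in Theorem \ref{thm:main} is at most $C\exp(-cn^{\gamma/2})$.

(b) Take $L=A_1\log n$, with $A_1$ so large that the first term in Theorem \ref{thm:main} is $\mathcal O(n^{-p/2})$. Let $v=\min\{1,(p-2)/2\}$, and choose $b\le1$ with $A_1b^2\le v/2$. Since $e^x-1\le x^ve^x$ for $x\ge0$,
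\[
 E\big[X^2(e^{LX^2/n}-1);\ |X|\le b\sqrt n\,\big]\le(L/n)^v\,n^{v/2}\,E|X|^{2+2v},
\]
which tends to zero uniformly over the class. So \eqref{eq:H} holds for large $n$. The second term in Theorem \ref{thm:main} is at most $CAb^{-p}n^{1-p/2}$.

(c) Let $G_n(h)$ be the probability that $\tilde\mu_n>0$ for $N(h/\sqrt n,1)$ data. Differentiating the normal likelihood shows that $|G_n''|\le E|Z^2-1|\le2$ and that, under $N(0,1)$,
\[
 G_n'(0)=E\big[\sqrt n\,\bar X;\ \tilde\mu_n>0\big]\to E[Z;Z>z]=\phi(z).
\]
Put
\[
 D=\frac3{\phi(z)},\qquad\epsilon_n=\frac{A-E\Psi(|Z|)}{2\,\Psi(2D\sqrt n)},\qquad h_n=\frac{Dn\epsilon_n}{1-\epsilon_n}.
\]
Then $n\epsilon_n\to0$. Let $P_n$ be the mixture of $N(h_n/\sqrt n,1)$, with weight $1-\epsilon_n$, and a point mass at $-D\sqrt n$, with weight $\epsilon_n$. Its mean is zero and its variance tends to one. By the choice of $\epsilon_n$, both $P_n$ and $N(0,1)$ belong to $\mathcal P_\Psi$ for large $n$. Under $P_n$, the probability that $\tilde\mu_n>0$ is at least
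\[
 G_n(h_n)-n\epsilon_n=G_n(0)+(2+o(1))\,n\epsilon_n .
\]
Under $N(0,1)$ it equals $G_n(0)$. For large $n$, one of the two differs from $\alpha$ by at least $n\epsilon_n/2$.
\end{proof}

\end{document}
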